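\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\title{Exact Reversibility and the Jacobian Problem \\ in Deep Tanh and GELU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural networks that can be inverted exactly, or that preserve volume or a symplectic form, are usually built by stacking coupling layers. We ask whether any other network has these properties. For tanh, logistic and GELU activations, with arbitrary depth, width and skip connections, we prove that none does. A network has a constant nonzero Jacobian determinant if and only if it has an inverse that is again a network, if and only if it factors into additive coupling layers and affine maps. These properties can be read from the weights, and the inverse uses the same neurons in a different order. We obtain similar classifications of symplectic networks and of exact encoder--decoder pairs. For the cubic activation, the corresponding questions are Keller's Jacobian problem and the tame generators problem. Our proofs combine differential algebra with an analysis of shortest cycles in a graph built from the weights.
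\end{abstract}

\section{Introduction}\label{sec:intro}
Several methods in deep learning rely on a network satisfying an identity exactly. Reversible networks recompute their activations by running an inverse \cite{gomez}, volume-preserving flows evaluate likelihoods without computing a determinant \cite{deco,nice}, and learned Hamiltonian integrators preserve a symplectic form \cite{sympnets}. The standard way to enforce these identities is to stack \emph{additive coupling layers}, which shift some coordinates by a function of the others. Each layer then has the required property on its own. This is a strong restriction on the architecture, and it is natural to ask whether it is necessary. In principle, a network could be reversible or volume-preserving through cancellations between distant neurons, without splitting into layers that are. To our knowledge, this question has been open for the smooth activations in common use, even for a residual block with one hidden layer.

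The question has a classical special case. Networks with the activation $z^3$ compute all polynomial maps. For them, asking whether a constant nonzero Jacobian determinant guarantees an inverse network is Keller's Jacobian problem \cite{keller}. Asking whether a network with an inverse network splits into coupling layers is the tame generators problem, whose answer in dimension three is negative \cite{shestakov}. Cancellations of the kind just described therefore do occur for some activations.

We settle both questions for tanh, logistic and GELU networks, in every dimension and for all values of the weights. Our main theorem states that a constant nonzero Jacobian determinant, the existence of an inverse network, and a factorization into additive coupling layers are equivalent. All three hold precisely when one explicit matrix, formed from the weights, has no directed cycle. We also show that every symplectic network is a composition of an affine map and flows of ridge Hamiltonians. Finally, every network with a left inverse network is an affine embedding followed by coupling layers, and this last result covers SiLU as well.

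The proofs rest on determining the algebraic relations among the slopes of the neurons, that is, the values of $\sigma'$ at their preactivations. For GELU, we show that there are none once duplicate and constant neurons are removed. For tanh there are many. We use Ax's Theorem to trace all of them to a network with a single hidden layer, and then show that they cannot cancel a shortest cycle in the Jacobian determinant.

\section{Related Work}\label{sec:relwork}

\paragraph{Structure-preserving architectures.}
Volume-preserving triangular networks and additive coupling layers go back to \cite{deco,nice}. Coupling layers underlie reversible residual networks \cite{gomez} and, after padding with zeros, injective flows \cite{brehmer}. Symplectic variants appear in \cite{sympnets,tapley,hecai}. These works give sufficient conditions, and several of them study approximation power. Flows with a constant Jacobian determinant are known not to be universal density estimators \cite{draxlervp}. The closest work on necessary conditions that we know of is by Saremi \cite{saremi}, who examines networks with a symmetric Jacobian and raises the question of other constrained maps. Symmetry is a linear condition on the network function, whereas the conditions studied here are nonlinear.

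\paragraph{Polynomial automorphisms.}
Polynomial automorphisms of the plane factor into affine and triangular maps \cite{jung}, while Nagata's automorphism of three-space does not \cite{shestakov}. Dru\.zkowski \cite{druzkowski} reduced Keller's problem, taken over all dimensions, to complex maps $x+(Bx)^{3}$ with a coordinatewise cube. These are residual blocks with one hidden layer. Our acyclicity criterion is a relative of strong nilpotence, which is known to imply triangularizability for polynomial maps \cite{essen}. Our factorization removes one neuron at a time, in the manner of Nielsen's reduction for free groups \cite{nielsen}.

\paragraph{Independence of neurons.}
The use of complex poles to separate tanh neurons in deep networks is due to Fefferman \cite{fefferman}. Vla\v{c}i\'c and B\"olcskei \cite{vlacic} treated arbitrary connectivity, and the tanh case of our Proposition \ref{prop:linear} is essentially theirs. Grohs and Tr\"odler \cite{grohs} use poles to prove independence of the parameter derivatives, and exact identities of GELU blocks are studied in \cite{mijoski}. Kohn et al.\ \cite{kohn} separate the terms of a Jacobian identity for monomial networks through divisibility and degree estimates, by induction on depth. We use that technique in fields of transcendental functions, along with classical arguments from differential algebra \cite{kolchin,rosenlicht}. These independence results for networks concern linear relations. A Jacobian determinant also contains products of slopes from the same layer, so we need to control polynomial relations.

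\section{Background}\label{sec:back}
We first fix the model and the notation.

\subsection{Feedforward Networks and their Jacobians}
We allow every neuron to read the input and all earlier neurons.

\begin{defn}
A \emph{network} with $n\geq 0$ neurons and activation $\sigma$ is a map $F\colon\R^d\to\R^m$ defined by
\begin{equation}\label{eq:net}
p=Vx+Wh+b,\qquad h=\sigma(p),\qquad F(x)=Ax+Uh+c,
\end{equation}
where $\sigma$ acts on each coordinate, $W\in\R^{n\times n}$ is strictly lower triangular, and $V,A,U,b,c$ are real matrices and vectors of compatible sizes.
\end{defn}

This includes fully-connected, convolutional, residual and densely connected architectures with pointwise activations. Compositions of networks are networks. Whenever several networks appear in a statement, they share the same activation.

We consider three activations:
\[
\tanh z,\qquad z\,\Phi(z),\qquad z\tanh z,
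\]
where $\Phi$ is the standard Gaussian distribution function. The second is GELU. The logistic function equals $(1+\tanh(z/2))/2$, and $\mathrm{SiLU}(2z)=z+z\tanh z$. Logistic and SiLU networks can therefore be rewritten with the first and third activation, respectively, and conversely, without changing the number of neurons. We always assume that this has been done. In all three cases,
\begin{equation}\label{eq:flip}
\sigma(-z)=\pm\sigma(z)+\alpha z \quad\text{for a constant }\alpha.
\end{equation}
Networks are real analytic, so an identity among them or their derivatives holds everywhere once it holds on a set of positive measure.

The \emph{slopes} of a network are the functions $s_k=\sigma'(p_k)$. For indeterminates $t=(t_1,\dots,t_n)$, put $D=\diag(t)$ and
\begin{equation}\label{eq:formal}
\Pi(t)=(I-WD)^{-1}V,\qquad J(t)=A+UD\,\Pi(t).
\end{equation}
These matrices are polynomial in $t$, because $WD$ is nilpotent. By the chain rule, the Jacobians of $p$ and $F$ at $x$ are $\Pi(s(x))$ and $J(s(x))$.

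\subsection{Reduced Weights and Independence}
Let $R_k=(V_k,W_k)\in\R^{d+n}$ be the row of incoming weights of neuron $k$. Its \emph{depth} is $\delta(k)=1+\max\{\delta(j): W_{kj}\neq0\}$, where the maximum of the empty set is $0$. Neurons with parallel nonzero rows have the same depth.

\begin{defn}
A network is \emph{reduced} if $R_k\neq0$ for all $k$, and $(R_j,b_j)\neq\pm(R_k,b_k)$ for all $j\neq k$.
\end{defn}

Every network can be reduced without changing its function. If $R_k=0$, then $h_k$ is constant and can be absorbed into the biases. If $(R_k,b_k)=\pm(R_j,b_j)$ with $j<k$, then $h_k$ is a linear combination of $h_j$ and $p_j$ by \eqref{eq:flip}, and we substitute this combination wherever $h_k$ is read. Each step deletes a neuron, so the process terminates. The next two results, proved in the appendices, show that little redundancy survives it.

\begin{prop}\label{prop:linear}
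In a reduced tanh, GELU or SiLU network, the functions $1,x_1,\dots,x_d$, $h_1,\dots,h_n$ are linearly independent over $\R$.
\end{prop}

\begin{prop}\label{prop:gelu}
In a reduced GELU network, the slopes $s_1,\dots,s_n$ are algebraically independent over $\R$.
\end{prop}

By Proposition \ref{prop:linear}, a network is reduced if and only if the functions $p_k$ are nonconstant and pairwise distinct up to sign. Proposition \ref{prop:gelu} is false for tanh. In that case $\cosh 2z=2/\sigma'(z)-1$, and the addition formula for $\cosh$ gives a relation among the slopes at $x_1$, $x_2$, $x_1+x_2$ and $x_1-x_2$. This relation has degree one in each slope, just as $\det J(t)$ has in each variable.

\section{Motivation: Inverses, Shears, and Cycles}\label{sec:motiv}
Many invertible models come without a formula for the inverse. Invertible residual networks compute it by a fixed-point iteration \cite{behrmann}. Cycle-consistent models \cite{cyclegan} and free-form flows \cite{fff} train a second network $G$ with a penalty on $G\circ F-\id$. To know whether the iteration can be replaced by one exact forward pass, or whether the penalty can reach zero, we need to know which networks have an inverse network. We describe two sufficient conditions.

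\begin{defn}
A \emph{shear} of $\R^m$ is a map $S(z)=z+u\,g(z)$, where $u\in\R^m$ and $g$ is a scalar network with $g(z+\tau u)=g(z)$ for all $z\in\R^m$ and $\tau\in\R$.
\end{defn}

In a basis whose last vector is $u$, a shear is an additive coupling layer that updates one coordinate. Conversely, every additive coupling layer is a composition of shears. The inverse of $S$ is the shear $z-u\,g(z)$, and its Jacobian determinant is $1+\nabla g\cdot u=1$.

The second condition comes from the usual inversion formula for state-space systems. Suppose that $m=d$ and that $A$ is invertible, and set
\begin{equation}\label{eq:M}
M=W-VA^{-1}U.
\end{equation}
With $y=F(x)$, the equations \eqref{eq:net} are equivalent to
\begin{equation}\label{eq:inverse}
p=VA^{-1}(y-c)+Mh+b,\qquad h=\sigma(p),\qquad x=A^{-1}(y-c-Uh).
\end{equation}
Draw an edge $j\to k$ whenever $M_{kj}\neq0$. We call $M$ \emph{acyclic} if this graph has no directed cycle, with loops counted as cycles. In that case a reordering of the neurons makes $M$ strictly lower triangular. The system \eqref{eq:inverse} then has exactly one solution for every $y$, so $F$ is bijective and \eqref{eq:inverse} is a network for $F^{-1}$.

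\begin{exmp}
Let $h_1=\sigma(x_1)$, $h_2=\sigma(x_2+wh_1)$ and $F(x)=(x_1+h_2,\,x_2+h_1)$. Then
\[
M=\begin{pmatrix}0&-1\\ w-1&0\end{pmatrix},\qquad \det J(t)=1+(w-1)t_1t_2 .
\]
For $w=1$, the inverse computes first $h_2=\sigma(y_2)$ and then $h_1=\sigma(y_1-h_2)$. For $w\neq1$ the graph has a cycle. The map $F$ is still a diffeomorphism when $w$ is close to $1$, but we will see that no network, of any size, computes its inverse.
\end{exmp}

The matrix $M$ also governs the Jacobian. From $\Pi=V+WD\Pi$, the identity $\det(I+XY)=\det(I+YX)$, and $\det(I-WD)=1$, we obtain
\begin{equation}\label{eq:det}
(I-MD)\,\Pi(t)=VA^{-1}J(t),\qquad \det J(t)=\det A\cdot\det(I-MD).
\end{equation}

\begin{rmk}\label{rmk:cycle}
Let $C$ be the vertex set of a shortest cycle of $M$. Any further edge inside $C$ would create a shorter cycle. Hence the principal submatrix $M_C$ has exactly one nonzero entry in each row and column, and $\det M_C\neq0$. Up to sign, this is the coefficient of $\prod_{k\in C}t_k$ in $\det(I-MD)$. Thus $\det J(t)$ is a constant \emph{polynomial} if and only if $M$ is acyclic. The difficulty is that a volume-preserving network only tells us that this polynomial is constant on the slopes that actually occur.
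\end{rmk}

\section{Main Results}\label{sec:main}
We now show that both sufficient conditions are necessary.

\begin{thm}\label{thm:main}
Let $F\colon\R^d\to\R^d$ be a reduced tanh or GELU network with $n$ neurons. The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item The Jacobian determinant of $F$ is a nonzero constant.
\item There is a network $G$ with $G\circ F=\id$.
\item The matrix $A$ is invertible, and $W-VA^{-1}U$ is acyclic.
\item $F$ is an invertible affine map followed by at most $n$ shears.
\end{enumerate}
When they hold, $F$ is bijective and $F^{-1}$ is the network \eqref{eq:inverse}, which has $n$ neurons.
\end{thm}

The equivalence of (b) and (d) extends to SiLU and to maps between different dimensions.

\begin{thm}\label{thm:left}
Let $F\colon\R^d\to\R^m$ be a tanh, GELU or SiLU network with $n$ neurons. There is a network $G$ with $G\circ F=\id$ if and only if $F$ is an injective affine map followed by at most $n$ shears of $\R^m$. In that case, $G$ and each of the shears can be chosen with at most $n$ neurons.
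\end{thm}

For even $d$, let $\Omega$ be the standard symplectic matrix. A map is \emph{symplectic} if its Jacobian satisfies $J^\top\Omega J=\Omega$ everywhere.

\begin{thm}\label{thm:symp}
A tanh or GELU network $F\colon\R^d\to\R^d$ with $n$ neurons is symplectic if and only if it is an affine symplectic map followed by at most $n$ maps
\begin{equation}\label{eq:ridge}
z\longmapsto z+u\,\gamma(u^\top\Omega z),
\end{equation}
where $u\in\R^d$ and $\gamma\colon\R\to\R$ is a network with at most $n$ neurons.
\end{thm}

The map \eqref{eq:ridge} is the time-one flow of a Hamiltonian that depends on a single linear form. Layers of this shape are the building blocks in \cite{sympnets,tapley}.

\begin{rmk}\label{rmk:sharp}
The choice of activation matters. In dimension one, shears are translations, so (d) forces $F$ to be affine. For ReLU, however, $x+\sigma(x)$ has the inverse $y-\frac12\sigma(y)$. For softplus, $\sigma(z)=\log(1+e^z)$, solving $e^y=e^x+e^{2x}$ shows that $x+\sigma(x)$ has the inverse
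\[
y+\log 2-\sigma\big(\tfrac12\,\sigma(y+\log4)\big).
\]
So (b) does not imply (d) for either activation. The same implication fails for $z^3$ in dimension three \cite{shestakov}.
\end{rmk}

Section \ref{sec:motiv} already gives (d)$\Rightarrow$(a) and (c)$\Rightarrow$(b), and Theorem \ref{thm:left} will give (b)$\Rightarrow$(d). Most of the work lies in (a)$\Rightarrow$(c). For tanh, it uses two classical theorems.

\begin{thm}[{Ax \cite[Theorem 3]{ax}}]\label{thm:ax}
Let $f_1,\dots,f_N$ be holomorphic functions on a connected open subset of $\C^d$, such that no nontrivial rational linear combination of them is constant. Then the transcendence degree of $\C(f_1,\dots,f_N,e^{f_1},\dots,e^{f_N})$ over $\C$ is at least $N$ plus the generic rank of $(\partial_if_j)$.
\end{thm}

\begin{thm}[Hartman--Nirenberg \cite{hartman}]\label{thm:hn}
A complete connected smooth surface in $\R^3$ with zero Gaussian curvature is a cylinder over a plane curve. In particular, if $H\colon\R^2\to\R$ is smooth and $\det\nabla^2H\equiv0$, then the derivative of $H$ in some nonzero direction is constant.
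\end{thm}

For $\xi\in\R^{d+n}$, write $\ell_k(\xi)=R_k\xi+b_k$, so that $p_k(x)=\ell_k(x,h(x))$. Our first lemma allows us to replace $(x,h(x))$ by a free variable.

\begin{lemm}\label{lem:decouple}
Let $\sigma$ be $\tanh z$ or $z\tanh z$, and suppose that $1,x_1,\dots,x_d,h_1,\dots,h_{n-1}$ are linearly independent. If a real polynomial $Q$ satisfies $Q(x,\tanh p(x))=0$ for all $x$, then
\[
Q(x,\tanh\ell(\xi))=0\qquad\text{for all }x\in\R^d,\ \xi\in\R^{d+n}.
\]
\end{lemm}
\begin{proof}
The additive group generated by the rows $R_k$ is free abelian. Choose a basis $\rho_1,\dots,\rho_r$, and write $R_k=\sum_a N_{ka}\rho_a$ with integers $N_{ka}$. Define rational functions
\[
\Theta_k(T)=\frac{e^{2b_k}\prod_aT_a^{N_{ka}}-1}{e^{2b_k}\prod_aT_a^{N_{ka}}+1}.
\]
With $q_a(x)=2\rho_a\cdot(x,h(x))$, we have $\tanh p_k=\Theta_k(e^{q})$. By induction on $k$, every $h_k$ lies in $\R(x,e^q)$, and hence so does every $q_a$.

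The rows $\rho_a$ are independent over $\mathbb{Q}$, and their last entry is zero. By hypothesis, the $q_a$ are therefore independent over $\mathbb{Q}$ modulo constants. For all real $\tau$ outside a countable set, the same holds for $q_1,\dots,q_r,\tau x_1,\dots,\tau x_d$. The Jacobian of this family has rank $d$. Theorem \ref{thm:ax}, applied in a complex neighborhood of a real point, shows that $\C(x,e^q,e^{\tau x})$ has transcendence degree at least $r+2d$. This is the number of its generators, so they are algebraically independent.

Consequently, $Q(x,\Theta(T))$ is the zero rational function. It remains to substitute $T_a=e^{2\rho_a\cdot\xi}$, where the denominators are positive.
\end{proof}

In the next two lemmas, $\ell_k(\xi)=R_k\xi+b_k$ is any finite family of real affine functions on $\R^N$ with $R_k\neq0$ and $\ell_j\neq\pm\ell_k$ for $j\neq k$. We write $Z_k=\{\xi\in\C^N:\ell_k(\xi)=i\pi/2\}$. Both $\tanh\ell_k$ and $\sech^2\ell_k$ have a pole along this hyperplane.

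\begin{lemm}\label{lem:poles}
\begin{enumerate}[label=(\roman*)]
\item If no row parallel to $R_k$ is longer than $R_k$, then all $\tanh\ell_j$ with $j\neq k$ are holomorphic at the points of a dense open subset of $Z_k$.
\item The functions $\tanh\ell_k$ and the constant $1$ are linearly independent. So are the functions $\sech^2\ell_k$.
\item Let $E$ be a set of indices with $R_k\notin\spn\{R_j:j\in E\}$. If a polynomial in the functions $\tanh\ell_j$, $j\in E$, vanishes on a nonempty open subset of $Z_k$ where these functions are holomorphic, then it is the zero function.
\end{enumerate}
\end{lemm}
\begin{proof}
The poles of $\tanh\ell_j$ form a locally finite union of hyperplanes. If $Z_k$ is one of them, then $\ell_j=\alpha\ell_k+\beta$ with real $\alpha,\beta$, and $\alpha i\pi/2+\beta$ is an odd multiple of $i\pi/2$. Thus $\beta=0$ and $\alpha$ is an odd integer. Under the hypothesis of (i) we have $|\alpha|\leq1$, so $\ell_j=\pm\ell_k$ and $j=k$. This proves (i).

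For (ii), apply (i) to the terms with nonzero coefficient in a supposed relation. A term with the longest row has a pole that the others cannot cancel.

For (iii), choose a vector annihilated by all $R_j$, $j\in E$, but not by $R_k$. The function is invariant under complex translations along this vector, which is transverse to $Z_k$. It therefore vanishes on an open subset of $\C^N$.
\end{proof}

We can now show that the relations among tanh slopes cannot conceal a cycle.

\begin{lemm}\label{lem:cycle}
Let $v_k\in\R^N$ be column vectors, and put $M_{kj}=R_kv_j$. If
\begin{equation}\label{eq:shallow}
\det\big(I-M\diag(\sech^2\ell(\xi))\big)=1\qquad\text{for all }\xi\in\R^N,
\end{equation}
then $M$ is acyclic.
\end{lemm}
\begin{proof}
Suppose otherwise. Label a shortest cycle $C$ as $1\to2\to\dots\to r\to1$, and read these labels modulo $r$. Since $M_C$ is invertible by Remark \ref{rmk:cycle}, the rows $R_1,\dots,R_r$ are independent. Let $E$ be the set of all $k$ such that $R_k$ lies in their span.

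We first discard the neurons outside $E$. Choose $\zeta\in\R^N$ with $R_k\zeta=0$ for $k\in E$ and $R_k\zeta\neq0$ for $k\notin E$. Replace $\xi$ by $\xi+\tau\zeta$ and let $\tau\to\infty$. The functions $\sech^2\ell_k$ are unchanged for $k\in E$, and tend to zero otherwise. Hence \eqref{eq:shallow} holds for the submatrix $M_E$.

For $k\in E$, define a row $w_k$ and a column $\bar v_k$, both of length $r$, by
\[
R_k=\sum_{a=1}^r w_k[a]\,R_a,\qquad \bar v_k[a]=R_av_k=M_{ak}.
\]
Then $M_{kj}=w_k\bar v_j$ on $E$. Moreover, $\ell_k=w_kz+b_k$ in the variables $z_a=R_a\xi$, which range over $\R^r$. The identity becomes
\begin{equation}\label{eq:small}
\det(I_r-B(z))=1,\qquad B(z)=\sum_{k\in E}\sech^2(w_kz+b_k)\,\bar v_kw_k.
\end{equation}
For $a\in C$, we have $w_a=e_a^\top$, and $\bar v_a$ is a nonzero multiple of $e_{a+1}$. If $r\geq2$ there are no loops, so $w_k\bar v_k=0$ for all $k\in E$.

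\textbf{Case 1: $r=1$.} Equation \eqref{eq:small} says that $B=0$. The coefficient $\bar v_1w_1$ is nonzero, which contradicts Lemma \ref{lem:poles}(ii).

\textbf{Case 2: $r=2$.} Since $w_k\bar v_k=0$ and $w_k\neq0$, we can write $\bar v_k=\beta_k\Omega w_k^\top$, with $\Omega$ the $2\times2$ symplectic matrix and $\beta_1\beta_2\neq0$. Then
\[
B=\Omega\,\nabla^2H,\qquad H(z)=\sum_{k\in E}\beta_k\log\cosh(w_kz+b_k).
\]
As $B$ is traceless, \eqref{eq:small} gives $\det\nabla^2H=0$. By Theorem \ref{thm:hn}, there is $\zeta'\neq0$ such that $\sum_k\beta_k(w_k\zeta')\tanh(w_kz+b_k)$ is constant. Lemma \ref{lem:poles}(ii) yields $w_1\zeta'=w_2\zeta'=0$, so $\zeta'=0$, a contradiction.

\textbf{Case 3: $r\geq3$.} Fix $k\in E\setminus C$ with $\bar v_k\neq0$. Suppose that $w_k[a]\neq0$ and $\bar v_k[a']\neq0$. Then the graph has the edges $(a-1)\to k\to a'$. Following $C$ from $a'$ to $a-1$ closes a cycle of length $2+((a-1-a')\bmod r)$. This length is at least $r$, so
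\begin{equation}\label{eq:support}
a'\in\{a,\,a+1\}.
\end{equation}
If the supports of $w_k$ and $\bar v_k$ shared an index $a$, then $w_k\bar v_k=0$ would force them to share a second index $a'$. Applying \eqref{eq:support} in both orders would give $a'=a+1$ and $a=a'+1$, which is impossible for $r\geq3$. Hence $a'=a+1$ for every pair of indices in the two supports. Both supports are therefore singletons, and $\bar v_kw_k$ is a multiple of some $e_{a+1}e_a^\top$.

The same is true for $k\in C$. Thus $B=\sum_af_a\,e_{a+1}e_a^\top$, where $f_a$ is a linear combination of the functions $\sech^2\ell_k$ in which $\sech^2\ell_a$ has a nonzero coefficient. By Lemma \ref{lem:poles}(ii), each $f_a$ is a nonzero analytic function. Then $\det(I_r-B)=1-\prod_af_a$ is not identically $1$, contradicting \eqref{eq:small}.
\end{proof}

We turn to the three theorems, beginning with the factorization.

\begin{proof}[Proof of Theorem \ref{thm:left}]
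Shears have inverse networks, and an injective affine map has an affine left inverse. This proves one direction. For the other, we may assume that $F$ is reduced. Write $y=F(x)$, and regard all functions below as functions of $x$. Put $\mathcal N=\spn(1,x,h)$, where a vector stands for its coordinates. This space contains the coordinates of $y$ and all $p_k$.

\textbf{Step 1: a left inverse needs only the neurons of $F$.} The preactivations of $G$, evaluated at $y$, form a sequence $q_1,\dots,q_r$ such that
\begin{equation}\label{eq:chain}
q_i\in\mathcal Y_{i-1}\ \text{ for all }i,\qquad x_1,\dots,x_d\in\mathcal Y_r,
\end{equation}
where $\mathcal Y_i=\spn(1,y,\sigma(q_1),\dots,\sigma(q_i))$. Conversely, every such sequence defines a left inverse with $r$ neurons. Choose one with $r$ minimal. The $q_i$ are then nonconstant and pairwise distinct up to sign. Otherwise \eqref{eq:flip} would give $\sigma(q_i)\in\mathcal Y_{i-1}$ for some $i$, and $q_i$ could be deleted. Changing the sign of $q_i$ does not change $\mathcal Y_i$. So we may assume that each $q_i$ either equals some $p_k$ or differs from all $\pm p_k$. In the latter case we call it \emph{new}.

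Appending the new $q_i$ to $p_1,\dots,p_n$ gives a reduced network. By Proposition \ref{prop:linear}, the functions $\sigma(q_i)$ with $q_i$ new are independent modulo $\mathcal N$. Suppose that there is a new term, and let $q_i$ be the last one. The functions $q_{i+1},\dots,q_r,x_1,\dots,x_d$ lie in $\mathcal N$, so $\sigma(q_i)$ has coefficient zero in their expansions \eqref{eq:chain}. We could then delete $q_i$, contrary to minimality. Hence $q_i=p_{k(i)}$ with distinct indices $k(i)$. In particular, $r\leq n$.

\textbf{Step 2: removing the last neuron.} We use induction on $n$. If $n=0$, then $F$ is affine and injective. Otherwise, let $u$ be the last column of $U$, and put $F'=F-uh_n$. This is a reduced network with $n-1$ neurons. If $u=0$, the induction applies directly. If $u\neq0$, we change coordinates in $\R^m$ so that $u=e_m$.

Let $\chi\colon\mathcal N\to\R$ extract the coefficient of $h_n$, which is well defined by Proposition \ref{prop:linear}. We have $\chi(y_m)=1$. On the other hand, $\chi$ vanishes on $1$, on $y_1,\dots,y_{m-1}$, on all $x_j$ and $p_k$, and on $h_1,\dots,h_{n-1}$. We claim that
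\begin{equation}\label{eq:conditioner}
h_n=g(y_1,\dots,y_{m-1})
\end{equation}
for a network $g$ with at most $n$ neurons. If $k(i)=n$ for some $i$, apply $\chi$ to the expansions of $q_1,\dots,q_i$. None of them contains $h_n$, so none contains $y_m$, and \eqref{eq:conditioner} follows. If no $k(i)$ equals $n$, the same argument shows that $y_m$ occurs in none of the expansions \eqref{eq:chain}. Then $x$ is computed from $y_1,\dots,y_{m-1}$ with the neurons $h_{k(i)}$. The remaining neurons of $F$ can be computed afterwards in their original order, and \eqref{eq:conditioner} follows again.

Thus $F=S\circ F'$ for the shear $S(z)=z+e_m\,g(z_1,\dots,z_{m-1})$. The network $G\circ S$ is a left inverse of $F'$, so the inductive hypothesis applies to $F'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Only (a)$\Rightarrow$(c) remains. Suppose that $\det J(s(x))=\kappa\neq0$ for all $x$.

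For GELU, Proposition \ref{prop:gelu} gives $\det J(t)=\kappa$ as polynomials. Setting $t=0$ shows that $A$ is invertible, and $M$ is acyclic by Remark \ref{rmk:cycle}.

For tanh, we have $s_k=1-\tanh^2p_k$. Proposition \ref{prop:linear} and Lemma \ref{lem:decouple} give $\det J(\sech^2\ell(\xi))=\kappa$ for all $\xi\in\R^{d+n}$. Letting $\xi$ tend to infinity in a direction annihilated by no $R_k$, we find $\det A=\kappa$. So $A$ is invertible, and \eqref{eq:det} turns the identity into \eqref{eq:shallow}. Finally, $M_{kj}=R_kv_j$ for $v_j=(-A^{-1}Ue_j,\,e_j)\in\R^{d+n}$. Lemma \ref{lem:cycle} shows that $M$ is acyclic.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:symp}]
For rows $\alpha,\beta$, write $\alpha\wedge\beta=\alpha^\top\beta-\beta^\top\alpha$. Given $u\in\R^d$, put $\lambda=u^\top\Omega$. Since $\lambda u=0$, every square matrix $X$ satisfies
\begin{equation}\label{eq:rankone}
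(X+u\alpha)^\top\Omega\,(X+u\alpha)=X^\top\Omega X+\alpha\wedge(\lambda X).
\end{equation}
Taking $X=I$ and $\alpha$ proportional to $\lambda$ shows that the maps \eqref{eq:ridge} are symplectic.

Conversely, let $F$ be symplectic and reduced. We use induction on $n$, the case $n=0$ being clear. The Jacobian determinant of $F$ is $1$, so $M$ is acyclic by Theorem \ref{thm:main}. Among the neurons of maximal depth, choose one with the longest row. No neuron reads it, so we may assume that it has index $n$. No row parallel to $R_n$ is longer than $R_n$. As before, let $u$ be the last column of $U$ and put $F'=F-uh_n$. We may assume that $u\neq0$.

The matrix $\Pi(t)$ does not involve $t_n$. Writing $\Pi_n$ for its last row, we have $J=J'+t_nu\Pi_n$, where $J'=J|_{t_n=0}$ is the matrix \eqref{eq:formal} for $F'$. By \eqref{eq:det}, $J'(t)$ is invertible for every complex $t$.

Let $\psi(t)$ be the last row of $(I-MD)^{-1}VA^{-1}$, and let $E$ be the set of neurons with a directed path of positive length to $n$ in the graph of $M$. The finite expansion $(I-MD)^{-1}=\sum_i(MD)^i$ shows that $\psi$ is a polynomial in the variables $t_j$, $j\in E$. Note that $n\notin E$. Equation \eqref{eq:det} gives $\Pi_n=\psi J$, and setting $t_n=0$ gives $\Pi_n=\psi J'$. By \eqref{eq:rankone}, the symplectic condition now reads
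\begin{equation}\label{eq:sympid}
\Omega-J'^\top\Omega J'=t_n\,J'^\top(\psi\wedge\lambda)\,J'\qquad\text{at }t=s(x).
\end{equation}
We claim that $\psi(s(x))\wedge\lambda=0$ for all $x$.

\textbf{Case 1: GELU.} By Proposition \ref{prop:gelu}, \eqref{eq:sympid} is an identity of polynomials in $t$. The claim follows by comparing the coefficients of $t_n$.

\textbf{Case 2: tanh.} By Lemma \ref{lem:decouple}, \eqref{eq:sympid} holds at $t=\sech^2\ell(\xi)$, as an identity of meromorphic functions of $\xi$. By Lemma \ref{lem:poles}(i), there is a dense open subset of $Z_n$ on which $t_n$ has a pole and all other $t_j$ are holomorphic. Since $J'$ is invertible, $\psi\wedge\lambda$ vanishes there.

We check that $R_n\notin\spn\{R_j:j\in E\}$. This is clear if $E$ is empty. Otherwise, let $j_0$ be the last element of $E$ in a topological order of the graph of $M$. Then $M_{nj_0}\neq0$, while $M_{jj_0}=0$ for all $j\in E$. Since $M_{kj_0}=R_kv_{j_0}$, with $v_{j_0}$ as in the previous proof, $R_n$ is not in the span. By Lemma \ref{lem:poles}(iii), $\psi\wedge\lambda$ vanishes for all $\xi$. Taking $\xi=(x,h(x))$ proves the claim.

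By the claim and \eqref{eq:sympid}, $F'$ is symplectic. Moreover, $\Pi_n=\psi J$ says that $\psi(s(x))$ is the differential of $p_n\circ F^{-1}$ at $F(x)$. It is everywhere proportional to $\lambda$, so $h_n\circ F^{-1}(z)=\gamma(\lambda z)$ for a function $\gamma$ of one variable. The left-hand side is a neuron of the network \eqref{eq:inverse}. Restricting it to a line shows that $\gamma$ is a network with at most $n$ neurons. As $\lambda F=\lambda F'$, we obtain $F=F'+u\,\gamma(\lambda F')$, and the inductive hypothesis applies to $F'$.
\end{proof}

We close with a consequence for models trained with a reconstruction penalty.

\begin{cor}\label{cor:flows}
Let $F,G\colon\R^d\to\R^d$ be tanh, GELU or SiLU networks, and let $X$ be a standard Gaussian vector. If $\mathbb E\|G(F(X))-X\|^2=0$, then $F$ has a constant Jacobian determinant, and $F(X)$ has a smooth density with exactly one critical point. If $d=1$, then $F(X)$ is Gaussian.
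\end{cor}
\begin{proof}
By analyticity, $G\circ F=\id$. By Theorem \ref{thm:left}, $F$ is a diffeomorphism with constant Jacobian determinant, and it is affine if $d=1$. The density of $F(X)$ is therefore proportional to $\exp(-\|G(y)\|^2/2)$, whose only critical point is $F(0)$.
\end{proof}

\section{Conclusions and Future Work}
For tanh, logistic and GELU activations, affine maps and additive coupling layers generate every network that has an inverse network, every volume-preserving network, and every symplectic network. Exact reversibility thus forces a constant Jacobian determinant. A model that needs both an exact inverse and a varying determinant must use another ingredient, such as the multiplications in affine coupling layers \cite{realnvp} or the activations in Remark \ref{rmk:sharp}.

Two questions remain. First, we have not proved that a SiLU network with a constant nonzero Jacobian determinant has an inverse network. The SiLU slope has different limits at $\pm\infty$, so the first step in the proof of Lemma \ref{lem:cycle} does not apply. Second, our results concern exact identities, and approximate inverses on compact sets exist by universal approximation. It would be useful to know how fast the size or the weights must grow as the reconstruction error tends to zero, for a target excluded by Corollary \ref{cor:flows}.

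\appendix

\section{Independence in GELU Networks}\label{app:gelu}
We prove Proposition \ref{prop:gelu} and the GELU case of Proposition \ref{prop:linear}. We work inside the field of quotients of real analytic functions on $\R^d$. A \emph{differential field} will mean a subfield that contains $\R$ and is closed under $\partial_1,\dots,\partial_d$. An element annihilated by all $\partial_i$ is a real constant.

The first two lemmas are standard facts from the theory of integration in finite terms \cite{kolchin,rosenlicht}, and part (iv) below is the Kolchin--Ostrowski theorem. We include the short proofs.

\begin{lemm}\label{lem:prim}
Let $L$ be a differential field, and let $T=(T_1,\dots,T_r)$ be algebraically independent over $L$, with all $\partial_iT_j\in L$. For $f\in L(T)$, let $\deg f$ be the total degree in $T$ of its numerator minus that of its denominator.
\begin{enumerate}[label=(\roman*)]
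\item $\deg\partial_if\leq\deg f$ for all $f\in L(T)$.
\item If $f\in L[T]$ and all $\partial_if\in L$, then $f\in L+\sum_j\R T_j$.
\item If $f\in L(T)$ satisfies $\partial_if=\alpha_if+\beta_i$ for all $i$, with $\alpha_i,\beta_i\in L[T]$, then $f\in L[T]$.
\item If $f$ is algebraic over $L(T)$ and all $\partial_if\in L$, then $f\in L+\sum_j\R T_j$.
\end{enumerate}
\end{lemm}
\begin{proof}
Part (i) follows from the product and quotient rules. The derivations $\partial_i$ and $\partial/\partial T_j$ commute, since their commutator vanishes on $L$ and on $T$. In (ii), each $\partial f/\partial T_j$ is therefore annihilated by all $\partial_i$, and is a real constant.

For (iii), suppose that an irreducible $P\in L[T]$ divides the reduced denominator of $f$. If $P\nmid\partial_iP$ for some $i$, then $\partial_if$ has a pole of higher order at $P$ than $f$ has, contradicting the equation. Otherwise, (i) gives $\partial_iP=\mu_iP$ with $\mu_i\in L$ for all $i$. Each $\partial P/\partial T_j$ satisfies the same equations, so it is a constant multiple of $P$. Having smaller degree, it is zero. Hence $P\in L$, a contradiction.

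For (iv), differentiate the minimal equation $f^N+a_1f^{N-1}+\dots+a_N=0$ over $L(T)$. The result has degree less than $N$ in $f$, so its coefficient $N\partial_if+\partial_ia_1$ vanishes. Thus $Nf+a_1$ is constant, and $f\in L(T)$. Now apply (iii) and (ii).
\end{proof}

\begin{lemm}\label{lem:exp}
Let $K$ be a differential field. Let $\theta_1,\dots,\theta_r$ be nonzero, with all $\partial_i\theta_k/\theta_k\in K$, and with $\theta_j/\theta_k\notin K$ for $j\neq k$. Suppose that $v\in K(\theta)$ satisfies $\partial_iv=\sum_ka_{ik}\theta_k$ for all $i$, where $a_{ik}\in K$. Then for each $k$ there is $f\in K$ with $\partial_i(f\theta_k)=a_{ik}\theta_k$ for all $i$.
\end{lemm}
\begin{proof}
Put $\mathcal R=K[\theta_1^{\pm1},\dots,\theta_r^{\pm1}]$, and call two Laurent monomials equivalent if their ratio lies in $K$. For each monomial $\mu$, the line $K\mu$ is stable under all $\partial_i$.

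Let $\mathcal I\neq\mathcal R$ be an ideal stable under all $\partial_i$. We claim that it contains no sum $\sum_{a=1}^Nf_a\mu_a$ with $N\geq1$, nonzero $f_a\in K$, and pairwise inequivalent $\mu_a$. Take such a sum with $N$ minimal. Its terms are units, so $N\geq2$, and we may divide by the first term to make it $1$. The derivatives of the sum are then shorter sums in $\mathcal I$, so all their terms vanish. Hence $f_2\mu_2$ is constant, and $\mu_2$ is equivalent to $\mu_1=1$, a contradiction.

Taking $\mathcal I=0$ shows that $\mathcal R$ is the direct sum of the lines $K\mu$ over the equivalence classes. The claim also shows that $\mathcal R$ is its only nonzero stable ideal. The ideal $\{a\in\mathcal R:av\in\mathcal R\}$ is nonzero, and it is stable because $(\partial_ia)v=\partial_i(av)-a\,\partial_iv$. So $v\in\mathcal R$, and we take $f\theta_k$ to be its component in $K\theta_k$.
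\end{proof}

Fix a reduced GELU network, and write $\phi=\Phi'$. Set $L_0=\R$, $T^{(0)}=x$ and $K_0=\R(x)$. For $\nu\geq1$, define
\[
L_\nu=K_{\nu-1}\big(\phi(p_k):\delta(k)=\nu\big),\qquad T^{(\nu)}=\big(\Phi(p_k):\delta(k)=\nu\big),\qquad K_\nu=L_\nu(T^{(\nu)}).
\]
A neuron of depth $\nu$ has $p_k\in K_{\nu-1}$. It follows that these are differential fields, and that the derivatives of $T^{(\nu)}$ lie in $L_\nu$.

\begin{prop}\label{prop:tower}
For every $\nu$, the family $T^{(\nu)}$ is algebraically independent over $L_\nu$.
\end{prop}
\begin{proof}
The case $\nu=0$ is clear. Assume the statement at all levels up to $\nu$. Let $\mathcal N_\nu$ be the span of $1$, the $x_i$, and the $h_j$ with $\delta(j)\leq\nu$. We assign depth $0$ to the $x_i$, and record two consequences of the assumption.

First, these functions are a basis of $\mathcal N_\nu$. This follows one level at a time. Independence below depth $\delta(j)$ and $R_j\neq0$ give $p_j\neq0$. Then $h_j=p_j\Phi(p_j)$ is a nonzero $L_{\delta(j)}$-multiple of its own variable in $T^{(\delta(j))}$, while everything of smaller depth lies in $L_{\delta(j)}$. As the network is reduced, the preactivations of depth at most $\nu+1$ are therefore nonconstant and pairwise distinct up to sign.

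Second, the product of two nonzero elements of $\mathcal N_\nu$ is constant only if both are. Indeed, suppose that they are not both constant, and let $\nu'$ be the largest depth occurring in either. Both lie in $L_{\nu'}[T^{(\nu')}]$, and one has degree one. So their product has positive degree.

Now write $L=L_\nu$, $T=T^{(\nu)}$ and $K=K_\nu$. Each $p_k$ of depth $\nu+1$ is an element of $L[T]$ of degree one.

\textbf{Step 1: $\phi(p_l)/\phi(p_k)\notin K$ for distinct $k,l$ of depth $\nu+1$.} The ratio is $e^g$, where $g=(p_k-p_l)(p_k+p_l)/2$. Both factors are nonzero and their sum has degree one, so $\deg g\geq1$. If $\nu=0$, then $g$ is a nonconstant polynomial in $x$, and $e^g$ is not rational.

Let $\nu\geq1$, and suppose that $e^g\in K$. By Lemma \ref{lem:prim}(i), the polynomials $\partial_ig=\partial_i(e^g)/e^g$ lie in $L$. By Lemma \ref{lem:prim}(ii), $g$ has degree one, and its coefficients at the variables $T$ are real constants. Hence one of the two factors, say $w=p_k\mp p_l$, is a nonzero element of $L$, and $g=wp_k-w^2/2$. Choose $j$ of depth $\nu$ with $W_{kj}\neq0$. The coefficient of $\Phi(p_j)$ in $g$ is $W_{kj}\,w\,p_j$, so $wp_j$ is constant. But $w$ and $p_j$ lie in $\mathcal N_\nu$, and $p_j$ is nonconstant. This contradicts the second consequence above.

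\textbf{Step 2: for $k$ of depth $\nu+1$, no $f\in K$ satisfies $\partial_i(f\phi(p_k))=\phi(p_k)\,\partial_ip_k$ for all $i$.} These equations read
\[
\partial_if=(1+fp_k)\,\partial_ip_k .
\]
By Lemma \ref{lem:prim}(iii), a solution lies in $L[T]$. It is nonzero, since $p_k$ is nonconstant. Choose $i$ with $\partial_ip_k\neq0$. The right-hand side then has degree at least $\deg f+1$, contradicting Lemma \ref{lem:prim}(i).

\textbf{Step 3: conclusion.} Suppose that $T^{(\nu+1)}$ is algebraically dependent over $L_{\nu+1}$. Apply Lemma \ref{lem:prim}(iv) to a maximal independent subfamily and one further member. We obtain real numbers $\beta_k$, not all zero, such that
\[
v=\sum_{\delta(k)=\nu+1}\beta_k\Phi(p_k)\in L_{\nu+1}.
\]
Its derivatives are $\partial_iv=\sum_k\beta_k(\partial_ip_k)\phi(p_k)$. By Step 1, Lemma \ref{lem:exp} applies with $\theta_k=\phi(p_k)$. For any $k$ with $\beta_k\neq0$, dividing the resulting $f$ by $\beta_k$ contradicts Step 2.
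\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gelu}, and of Proposition \ref{prop:linear} for GELU]
Linear independence is the first consequence recorded in the proof above. For $k$ of depth $\nu$, the slope $s_k=\Phi(p_k)+p_k\phi(p_k)$ differs from $\Phi(p_k)$ by an element of $L_\nu$. The slopes of depth $\nu$ are therefore algebraically independent over $L_\nu$, which contains all slopes of smaller depth. Induction on $\nu$ completes the proof.
\end{proof}

\section{Independence in Tanh and SiLU Networks}\label{app:tanh}

\begin{proof}[Proof of Proposition \ref{prop:linear} for $\tanh z$ and $z\tanh z$]
We use induction on $n$, the case $n=0$ being clear. The inductive hypothesis makes Lemma \ref{lem:decouple} applicable, and shows that every $p_k$ is nonconstant. We can write $h_k=P_k(x,\tanh p)\tanh p_k$, where the polynomial $P_k$ involves only $x$ and neurons of depth less than $\delta(k)$. For tanh we take $P_k=1$. For $z\tanh z$ we obtain $P_k$ by expanding $p_k$ recursively. In both cases $P_k(x,\tanh p(x))$ is not the zero function.

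Suppose that $a(x)+\sum_k\beta_kh_k=0$, with $a$ affine and some $\beta_k\neq0$. By Lemma \ref{lem:decouple}, for each fixed $x$ we have
\begin{equation}\label{eq:last}
a(x)+\sum_k\beta_k\,P_k(x,\tanh\ell(\xi))\,\tanh\ell_k(\xi)=0
\end{equation}
as meromorphic functions of $\xi$. Among the indices with $\beta_k\neq0$, consider those of maximal depth, and choose $k$ among them with the longest row. Put $E=\{j:\delta(j)<\delta(k)\}$. Parallel rows have equal depth, so Lemma \ref{lem:poles}(i) applies to $k$ within the family $E\cup\{j:\beta_j\neq0\}$. Thus, on a dense open subset of $Z_k$, the factor $P_k$ and all other terms of \eqref{eq:last} are holomorphic. Since $\tanh\ell_k$ has a pole there, $P_k(x,\tanh\ell(\xi))$ vanishes on this subset.

Finally, $R_k\notin\spn\{R_j:j\in E\}$. If $\delta(k)=1$, this span is zero. Otherwise $R_k$ has a nonzero entry at a neuron of depth $\delta(k)-1$, where all $R_j$ with $j\in E$ vanish. By Lemma \ref{lem:poles}(iii), $P_k(x,\tanh\ell(\xi))=0$ for all $x$ and $\xi$. Setting $\xi=(x,h(x))$ gives a contradiction. Hence all $\beta_k$ vanish, and so does $a$.
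\end{proof}

\end{document}
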